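# The Total Mass of Persistence Intensity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence intensity function weights each topological feature by its lifetime. How much mass can it have when the diagram comes from a Gaussian kernel density estimator? We answer this uniformly over data sets, in units of the height of one kernel. In the plane, the lifetimes of the connected components sum to at most one. This is a special case of a sharp inequality valid in every dimension. In dimension $d$, the largest possible mass is $d!\,e^{O(d)}$. Nevertheless, the number of features with lifetime at least $\epsilon$ is bounded independently of the dimension and the sample size. Its maximum, counting all orders of homology, is $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$. Hence no power of the lifetime gives a mass that is bounded over all dimensions, but a slightly smaller weight does.

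## 1 Introduction

A common pipeline in topological data analysis turns a point cloud into a kernel density estimator and records the upper level sets of the estimator in a persistence diagram. To average and compare such diagrams, Chen, Wang, Rinaldo and Wasserman [6] place at each feature a mass equal to its lifetime. The expectation of this measure is the *persistence intensity*. They assume that it has finite mass, and they note that other weights could be used. Later work studies its density [4], its estimation [20] and two-sample tests [12]. The analysis in [20] assumes an almost sure bound on a sum of powers of the lifetimes.

We ask how large this mass can be. The estimator is an average of $n$ bumps, so one might guess that the lifetimes of its modes add up to at most the height of one bump. This is not obvious, since a Gaussian mixture can have more modes than components [10]. We show that the guess is true in the plane, false from dimension twelve on, and wrong by a factorial factor in high dimension. We then find how fast a weight must decay to remove the dependence on the dimension.

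One line of earlier work bounds total persistence through smoothness. For Lipschitz functions, the $p$-th powers of the lifetimes are summable when $p>d$ [7], and the same threshold guides the choice of weights in [9]. Chen and Edelsbrunner [5] show that, for large $p$, the $p$-norm of the diagram decays under Gaussian smoothing. For $p=1$ there are curvature bounds on surfaces [16]. The strongest general result is due to Buhovsky et al. [2], who extend a method of Yomdin [21] to bound the number of features by a Sobolev norm. Their constants depend on the domain and its dimension in an unspecified way.

A second line counts the critical points of Gaussian mixtures. The upper bounds [1, 14] grow with $n$. Combined with subsampling [15], they allow $\exp(\mathrm{poly}(1/\epsilon))$ features of lifetime $\epsilon$. Mixtures with many modes are built from sinusoidal densities in [17] and from cubic lattices in [13]. With the best spacing, the cubic lattice has mass $d^{d/2}e^{O(d)}$, which is roughly the square root of the maximum found here.

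Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them. The proofs are in the appendix.

## 2 The Mass of a Persistence Intensity

Let $\hat p_h$ be the Gaussian kernel density estimator of $X_1,\dots,X_n\in\mathbb R^d$ with bandwidth $h$. One kernel has height $H=(2\pi h^2)^{-d/2}$. We work with the rescaled function

$$
f(x)=\frac{\hat p_h(hx)}{H}=\int e^{-|x-a|^2/2}\,\mu(da), \tag{1}
$$

where $\mu$ is the empirical measure of the points $a_i=X_i/h$. Let $\mathcal F_d$ be the class of all such functions, with $n$ and the data arbitrary.

We use the homology of the sets $\{f\ge t\}$ with coefficients in a field. Feature $j$ has order $\alpha_j$, birth level $b_j$, death level $d_j<b_j$ and lifetime $\ell_j=b_j-d_j$. The component that never dies is given $d_j=0$. Since $f$ is definable in the o-minimal real exponential field [19], it has finitely many features and critical values, and its level sets are triangulable. No Morse assumption is needed.

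The weighted diagram is $\Phi=\sum_j\ell_j\delta_{(b_j,d_j)}$. The quantities of interest are

$$
M_d=\sup_{f\in\mathcal F_d}\sum_j\ell_j,\qquad
\mathcal N_d(\epsilon)=\sup_{f\in\mathcal F_d}\#\{j:\ell_j\ge\epsilon\}.
$$

We write $M_d^0$ and $\mathcal N_d^0(\epsilon)$ when only features of order zero are used. If the data lie in an affine subspace, every upper level set deformation retracts onto its intersection with that subspace. So all four quantities are nondecreasing in $d$. We put $\mathcal N_\infty=\sup_d\mathcal N_d$, and define $\mathcal N^0_\infty$ in the same way.

We use the stability theorem [3] in the following form. Let $f$ and $g$ be continuous on a cube, or continuous and positive on $\mathbb R^d$ and vanishing at infinity. If $\|f-g\|_\infty\le\delta$, then the features of $f$ with lifetime above $2\delta$ are matched injectively to features of $g$ of the same order. Births and deaths move by at most $\delta$.

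**Remark:** For a sample from $P$, the intensity is the measure $\mathbb E_P\Phi$. The supremum of its mass over $P$ and $n$ is exactly $M_d$. Indeed, if we sample from the empirical measure of a nearly extremal data set, the estimator converges uniformly as $n\to\infty$, and stability applies. In the original units the supremum is $HM_d$. Discarding the component that never dies, as in [6], changes it by at most $H$.

Our lower bounds use the following consequence of the elder rule.

**Lemma 1.** *Let $Q_1,\dots,Q_J$ be convex bodies with disjoint interiors such that $\max_{Q_i}f-\max_{\partial Q_i}f\ge\epsilon>0$ for every $i$. Then $f$ has at least $J$ features of order zero with lifetime at least $\epsilon$.*

Throughout, $c$ and $C$ are positive absolute constants whose values may change, $B(x,r)$ is a closed ball, and $Z$ is a standard Gaussian vector.

## 3 Extremal Analysis

We start with an exact inequality. Let $F_d$ be the distribution function of a $\chi^2$ variable with $d$ degrees of freedom, with $F_d(\infty)=1$.

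**Theorem 2.** *For every $d\ge1$ and $f\in\mathcal F_d$,*

$$
\sum_{j:\,\alpha_j=0} b_j\,F_d\!\left(2\log\frac{b_j}{d_j}\right)\le1 .
$$

*In particular, $M_1^0=M_2^0=1$. For features of all orders, $M_2\le 1+2/e$.*

Equality holds for a single data point. It is approached whenever the sample is divided among distant sites, in any proportions. Since $F_2(x)=1-e^{-x/2}$, the summand in the plane is exactly $b_j-d_j$. Thus the intensity of the connected components of a planar estimator, the object pictured in Figure 1 of [6], is always a sub-probability measure after multiplication by $2\pi h^2$.

In higher dimension, Theorem 2 gives little weight to short features. The next lemma shows that there can be very many of them.

**Lemma 3.** *For each $\theta\in(0,1]$ there is $c_\theta>0$ such that, for all large $d$,*

$$
\mathcal N_d^0\big(e^{-(1/2+3\theta)d}\big)\ge c_\theta^d\,d!.
$$

The modes in this construction are indexed by orderings of roots of unity. Their number is factorial, while their lifetimes are only exponentially small. This gives the true order of the mass.

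**Theorem 4.** *For every $d\ge1$,*

$$
c^d\,d!\le M_d^0\le M_d\le 8\cdot30^d\,d!.
$$

*Moreover, $M_d^0>3/2$ for all $d\ge12$.*

We next seek bounds that do not involve $d$. Let $m(x)=x+\nabla\log f(x)$ be the mean shift map [8]. For $T\ge3$, put

$$
\rho=c_1T^{-3/2},\qquad \eta=\rho/64,\qquad
S=\{x: f(x)\ge e^{-T},\ |x-m(x)|\le\eta\}.
$$

Here $c_1\le1/2$ is an absolute constant, fixed in the proof of Lemma 6. The set $S$ consists of the nearly critical points that are not too low. The next two lemmas say that it behaves like a set of dimension $O(T)$, however large $d$ is.

**Lemma 5.** *The set $S$ is covered by at most $\exp(CT\log T)$ balls of radius $\rho/8$ with centers in $S$.*

**Lemma 6.** *Let $y\in S$, $0<\delta\le1/2$ and $v\sim N(0,\delta^2I_d)$. Then*

$$
\mathbb E\Big[\mathbf 1_{\{|v|\le\eta\}}\,\#\{x\in B(y,\rho/8):x-m(x)=v\}\Big]\le\big(CT\log(1/\delta)\big)^{8T}.
$$

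Together they bound the number of critical points of a small random tilt of $f$. This determines the number of features for every dimension and every small lifetime.

**Theorem 7.** *Let $T=\log(1/\epsilon)\ge3$ and $k=\min(d,T)$. Then*

$$
c\,(T+k\log k)\le\log\mathcal N_d^0(\epsilon)\le\log\mathcal N_d(\epsilon)\le C\,(T+k\log k).
$$

*Moreover, as $\epsilon\to0$,*

$$
(1/\epsilon)^{(2-o(1))\log\log(1/\epsilon)}\le\mathcal N^0_\infty(\epsilon)\le\mathcal N_\infty(\epsilon)\le(1/\epsilon)^{C\log\log(1/\epsilon)}.
$$

So the order of $\log\mathcal N_d(\epsilon)$ stops growing once $d$ reaches $\log(1/\epsilon)$. Including loops, voids and all higher features changes it by at most a constant factor.

## 4 Applications of the Mass Bounds

### 4.1 Choice of Weights

Following [6], consider weights $w_j=g(\alpha_j)L(\ell_j)$. We take $g\ge0$ bounded with $g(0)>0$, and $L\ge0$ nondecreasing. Call the weight *dimension-free* if $\sum_jw_j$ is bounded over all $d$ and all $f\in\mathcal F_d$.

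**Corollary 8.** *No power $L(\ell)=\ell^p$ is dimension-free. The weight*

$$
L(\ell)=\ell^{\,A\log(e+\log(1/\ell))}
$$

*is dimension-free when $A$ exceeds an absolute constant, and is not dimension-free when $0<A<2$.*

### 4.2 Variance and Two Sample Tests

We return to the original units and to the lifetime weight. Smooth each weighted diagram with the kernel $\tau^{-2}K(x/\tau)K(y/\tau)$, and let $\hat\kappa_N$ be the average over $N$ independent data sets. Put $\Lambda=HM_d\|K\|_2^2/\tau$. For connected components in the plane, $HM_d$ can be replaced by $1/(2\pi h^2)$.

**Corollary 9.** *For any distributions of the data sets,*

$$
\mathbb E\|\hat\kappa_N-\mathbb E\hat\kappa_N\|_2^2\le\Lambda^2/N.
$$

*If two independent groups of $N_1$ and $N_2$ data sets have the same intensity, then with probability at least $1-\alpha$,*

$$
\|\hat\kappa^{(1)}-\hat\kappa^{(2)}\|_2\le\Lambda\sqrt{N_1^{-1}+N_2^{-1}}\,\Big(1+\sqrt{2\log(1/\alpha)}\Big).
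$$

Both statements are routine once the mass is bounded. The first gives the variance term $O(1/(N\tau^2))$ of [6] with an explicit constant and no assumption on the intensity. The second gives a conservative finite-sample test of equal intensities. Like the asymptotic test of [12], it does not require the two laws of diagrams to agree.

## 5 Conclusion

For Gaussian density estimators, the mass of the persistence intensity is bounded in terms of the bandwidth and the dimension alone. We found the best constant for connected components in the plane, its factorial growth with the dimension, and the decay that a dimension-free weight must have. We do not know whether $M_d^0=1$ for any $d$ with $3\le d\le11$. The exponential factor in Theorem 4 and the constant in the exponent of Theorem 7 also remain open.

## A Proofs

For $x\in\mathbb R^d$, define the probability measure

$$
\nu_x(da)=e^{-|x-a|^2/2}\mu(da)/f(x),
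$$

and write $\mathbb E_x$ for its expectation. Then $m(x)=\mathbb E_xa$, and $Dm(x)$ is the covariance matrix of $\nu_x$. Also $\mathbb E_xe^{|a-x|^2/2}=1/f(x)$. So if $f(x)\ge e^{-T}$, Jensen's inequality gives

$$
\mathbb E_x|a-x|^2\le2T,\qquad \mathbb E_xe^{\lambda^2|a-x|^2/2}\le e^{\lambda^2T}\quad(0\le\lambda\le1). \tag{2}
$$

We use the elder rule in this form: the births of the order zero features alive at level $t$ are the maxima of $f$ over the components of $\{f\ge t\}$.

**Proof for Lemma 1.** Fix $b$, and consider the bodies with $\max_{Q_i}f=b$. For $b-\epsilon<t\le b$, the set $\{f\ge t\}$ misses their boundaries. So the interior of each contains a component with maximum $b$. By the elder rule, at least that many features are born at $b$ and are alive for all such $t$. Summing over $b$ proves the claim. $\square$

**Proof for Theorem 2.** Put $u(x)=\nabla\log f(x)=m(x)-x$. By Jensen's inequality,

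$$
f(x+z)=f(x)\,e^{-|z|^2/2}\,\mathbb E_xe^{\langle z,a-x\rangle}\ge f(x)\,e^{\langle z,u(x)\rangle-|z|^2/2}. \tag{3}
$$

Let $t>0$ be a regular value and let $U$ be a component of $\{f\ge t\}$. Let $b>t$ be the maximum of $f$ on $U$, attained at $x^*$, and put $r=\sqrt{2\log(b/t)}$. We apply (3) twice.

First, $u(x^*)=0$, so $U\supset B(x^*,r)$. The nearest point projection onto this ball is 1-Lipschitz and maps $\partial U$ onto its boundary sphere. Hence $\partial U$ has area at least $\sigma_dr^{d-1}$, where $\sigma_d$ is the area of the unit sphere and $\sigma_1=2$.

Second, let $x\in\partial U$. By (3), $f\ge t$ on the segment from $x$ to $x+u(x)$, so this segment lies in $U$. At its end, $f\ge te^{|u(x)|^2/2}$. This value is at most $b$, so $|u(x)|\le r$.

It follows that $\int_{\partial U}|u|^{-1}\ge\sigma_dr^{d-2}$. The coarea formula and the elder rule now give

$$
(2\pi)^{d/2}=\int f\ \ge\int_0^\infty\!\!\int_{\{f=t\}}\frac1{|u|}\,dt
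\ \ge\sum_{j:\,\alpha_j=0}\sigma_d\int_{d_j}^{b_j}\Big(2\log\frac{b_j}t\Big)^{d/2-1}dt .
$$

Substituting $t=b_je^{-r^2/2}$ turns the $j$-th term into

$$
b_j\sigma_d\int_0^{\sqrt{2\log(b_j/d_j)}}r^{d-1}e^{-r^2/2}dr=(2\pi)^{d/2}\,b_jF_d\Big(2\log\frac{b_j}{d_j}\Big).
$$

This proves the inequality. Taking $d=2$ gives $1\le M_1^0\le M_2^0\le1$.

For the last claim we use total curvature, as in [16]. In the plane, at a regular value $t$, the total Betti number of $\{f\ge t\}$ equals its number of boundary curves. Each curve has total absolute curvature at least $2\pi$, and its curvature is at most $\|D^2f\|/|\nabla f|$ in absolute value, where $\|\cdot\|$ is the operator norm. By the coarea formula and convexity of the norm,

$$
\sum_j\ell_j\le\frac1{2\pi}\int\|D^2f\|\le\int_0^\infty\max(1,r^2-1)\,e^{-r^2/2}\,r\,dr=1+\frac2e.\qquad\square
$$

**Proof for Lemma 3.**

*Step 1: a trigonometric polynomial with $k!$ wells.* For $t\in\mathbb R^k$, let

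$$
R_t(z)=\prod_{j=1}^k(z-e^{it_j})-(z^k-1),\qquad
G_k(t)=\frac1{2\pi}\int_0^{2\pi}|R_t(e^{i\varphi})|^2d\varphi .
$$

Then $G_k(t)=0$ exactly when the numbers $e^{it_j}$ are the $k$-th roots of unity in some order. So $G_k$ has $k!$ zeros modulo $2\pi\mathbb Z^k$. The cubes of half-side $\pi/k$ centered at the zeros have disjoint interiors.

On the boundary of such a cube, some $z=e^{it_j}$ satisfies $z^k=-1$, and then $R_t(z)=2$. Since $R_t$ has degree less than $k$, Cauchy–Schwarz and Parseval give $G_k(t)\ge4/k$ there.

The frequencies $\omega$ of $G_k$ lie in $\{-1,0,1\}^k$. The absolute values of its Fourier coefficients sum to at most $(2^k+2)^2$. Multiply the coefficient at $\omega$ by $e^{|\omega|^2/2}$. This gives a real function $\tilde G_k$ with

$$
\mathbb E\,\tilde G_k(t+Z)=G_k(t),\qquad|\tilde G_k|\le4(4\sqrt e)^k\le4\cdot7^k .
$$

*Step 2: the mixture.* Put $J=\lceil8/\theta^2\rceil$. Split the $d$ coordinates into $J$ nonempty blocks of sizes $k_l\le\lceil d/J\rceil$. Let $G$ and $\tilde G$ be the sums of $G_{k_l}$ and $\tilde G_{k_l}$ over the blocks. Then

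$$
|\tilde G|\le D:=28Je^{\theta^2d/4}.
$$

Averaging over shifts $s$ shows that, for some $s$, the number of zeros of $G(\cdot+s)$ in $[-\theta/2,\theta/2]^d$ is at least

$$
\Big(\frac\theta{2\pi}\Big)^d\prod_lk_l!\ \ge\ \Big(\frac\theta{2\pi J}\Big)^dd!. \tag{4}
$$

Around each of these zeros, take the product $Q$ of the cubes from Step 1. These boxes have disjoint interiors, and $G(\cdot+s)\ge4/d$ on $\partial Q$. Each box has circumradius at most $\pi\sqrt J$, so for large $d$ it lies in $B(0,\theta\sqrt d)$.

Let $\mu$ be the probability measure on $B(0,(1+2\theta)\sqrt d)$ with density

$$
A\,(2\pi)^{-d/2}\Big(1-\frac{\tilde G(a+s)}{2D}\Big),
$$

where $A$ is the normalizing constant. The last factor lies in $[1/2,3/2]$, and a ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$. Hence $A\ge\frac23e^{-(1/2+2\theta)d}$.

Define $f$ by the integral in (1). For $|x|\le\theta\sqrt d$, Gaussian concentration gives

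$$
\Big|\frac{f(x)}A-1+\frac{G(x+s)}{2D}\Big|\le\frac32\,\mathbb P\big(|Z|>(1+\theta)\sqrt d\big)\le\frac32e^{-\theta^2d/2}.
$$

So for large $d$, every box satisfies

$$
\max_Qf-\max_{\partial Q}f\ge A\Big(\frac2{dD}-3e^{-\theta^2d/2}\Big)\ge\frac A{dD}>e^{-(1/2+3\theta)d}.
$$

The estimator built from a large sample from $\mu$ converges to $f$ uniformly on compact sets. Thus the strict inequality holds on all the boxes for some member of $\mathcal F_d$. Lemma 1 and (4) complete the proof. $\square$

**Proof for Theorem 4.** Lemma 3 with $\theta=1$ gives the lower bound for large $d$. Since $M_d^0\ge1$, decreasing $c$ extends it to all $d$.

*Upper bound.* We follow the scheme of [2, 21] and track the dimension. Write $\beta$ for the total Betti number, so that

$$
\sum_j\ell_j=\int_0^\infty\beta(\{f\ge t\})\,dt .
$$

The Mayer–Vietoris sequence gives $\beta(X\cup Y)\le\beta(X)+\beta(Y)+\beta(X\cap Y)$. Apply this to the even and the odd unit slabs, one coordinate at a time. We obtain

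$$
\beta(\{f\ge t\})\le\sum_F\beta(F\cap\{f\ge t\}),
$$

where $F$ runs over the closed faces, of all dimensions, of the unit grid. It therefore suffices to sum the total lifetimes of the restrictions $f|_F$. We assign the faces to unit cubes containing them, with $2^d$ faces for each cube.

Let $Q$ be a unit cube with center $x_Q$, and put

$$
A_Q=e^{d/2}\int e^{-|x_Q-a|^2/4}\mu(da).
$$

Let $x_Q+w\in Q$, so that $|w|^2\le d/4$. For complex $|\zeta|\le2$, the entire extension of the kernel centered at $a$ has modulus at most

$$
\exp\big(-|x_Q-a|^2/4+|\zeta|^2|w|^2/2\big)
$$

at $x_Q+\zeta w$. Hence $|f(x_Q+\zeta w)|\le A_Q$. By Cauchy's estimate in $\zeta$, the Taylor polynomial of degree $k$ at $x_Q$ is within $2^{-k}A_Q$ of $f$ on $Q$.

Let $k\ge2$. After an arbitrarily small generic linear perturbation, this polynomial is a Morse function on each face of $Q$, viewed as a manifold with corners. By Bézout's theorem it has at most $(k-1)^i$ critical points on each open face of dimension $i$. In total it has at most

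$$
\sum_i\binom di2^{d-i}(k-1)^i=(k+1)^d
$$

critical points, and each creates at most one feature. By stability, $f|_F$ has at most $(k+1)^d$ features with lifetime above $2^{1-k}A_Q$. None has lifetime above $A_Q$. So the total lifetime of $f|_F$ is at most

$$
\sum_{k\ge2}2^{2-k}A_Q(k+1)^d\le4A_Q\,d!\sum_{k\ge0}\binom{k+d}d2^{-k}=8\cdot2^d\,d!\,A_Q .
$$

Finally, $\sum_QA_Q\le e^{d/2}(1+2\sqrt\pi)^d$ and $4\sqrt e\,(1+2\sqrt\pi)<30$.

*Dimension twelve.* We use a product of six honeycombs. Take $\omega_1,\omega_2\in\mathbb R^2$ with $|\omega_1|^2=|\omega_2|^2=12$ and $\langle\omega_1,\omega_2\rangle=-6$, and write $u_i=\langle\omega_i,x\rangle$. Let $\Gamma$ be the set of $x$ with

$$
(u_1,u_2)\equiv\pm(2\pi/3,2\pi/3)\pmod{2\pi}.
$$

Put $g(x)=\sum_{a\in\Gamma}e^{-|x-a|^2/2}$ and $A=6\sqrt3/\pi$. By Poisson summation,

$$
\frac{g(x)}A=\sum_{i,j\in\mathbb Z}\cos\frac{2\pi(i+j)}3\;e^{-6(i^2-ij+j^2)}\cos(iu_1+ju_2)=1-e^{-6}\psi(x)+E(x),
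$$

where $\psi=\cos u_1+\cos u_2+\cos(u_1+u_2)$. The remainder $E$ contains only terms with $i^2-ij+j^2\ge3$, and $|E|<10^{-6}$.

Consider the triangle $\{u_1\le\pi,\ u_2\le\pi,\ u_1+u_2\ge\pi\}$. We have $\psi=-3/2$ at its center and $\psi=-1$ on its boundary. So the maximum of $g$ on the triangle is at least $A$, and it exceeds the maximum on the boundary by at least $0.00123A$. By periodicity and evenness, each point of $\Gamma$ lies in such a triangle, and these triangles have disjoint interiors.

On a product of six triangles, the maximum of $g^{\otimes6}$ therefore exceeds its boundary maximum by at least

$$
0.00123A^6=0.00123\,(108/\pi^2)^3>1.6 .
$$

Take as data the $n$ points of $\Gamma^6$ in a large cube. Then $nf$ is within $0.01$ of $g^{\otimes6}$ on $(1-o(1))n$ of these products. Lemma 1 gives $M_{12}^0\ge1.58$. $\square$

**Proof for Lemma 5.** For $x\in S$ we have $e^{-T}\le\mu(B(x,2\sqrt T))+e^{-2T}$, so this ball has mass at least $e^{-T}/2$. A maximal subset of $S$ with mutual distances above $4\sqrt T$ thus has at most $2e^T$ points. The balls of radius $4\sqrt T$ around them cover $S$.

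Now let $y\in S$ and $8\eta\le r\le4\sqrt T$. Let $x_1,\dots,x_J$ be a maximal subset of $S\cap B(y,r)$ with mutual distances above $r/2$. We claim that $\log J\le CT$. To prove this we estimate the Gaussian width of a set of gradients, in the spirit of Eldan [11].

The points $m(x_i)$ have mutual distances at least $r/2-2\eta\ge r/4$. Sudakov's inequality [18, Section 7.4] then gives

$$
\mathcal W:=\mathbb E\max_i\langle Z,m(x_i)-y\rangle\ge c\,r\sqrt{\log J}.
$$

On the other hand, $\log(d\nu_x/d\nu_y)(a)$ equals $\langle x-y,a\rangle$ plus a constant. Therefore

$$
\mathrm{KL}(\nu_{x_i}\|\nu_y)+\mathrm{KL}(\nu_y\|\nu_{x_i})=\langle x_i-y,\,m(x_i)-m(y)\rangle\le r(r+2\eta)\le2r^2 .
$$

Recall the Donsker–Varadhan inequality $\int\phi\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^\phi d\nu'$. For each $i$ and each value of $Z$, it gives

$$
\lambda\langle Z,m(x_i)-y\rangle\le2r^2+\log\mathbb E_ye^{\lambda\langle Z,a-y\rangle}.
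$$

Maximize over $i$ and average over $Z$. By Jensen's inequality and (2), $\lambda\mathcal W\le2r^2+\lambda^2T$ for $0<\lambda\le1$. The choice $\lambda=r/(4\sqrt T)$ gives $\mathcal W\le9r\sqrt T$, which proves the claim.

So the radius of the cover can be halved at the cost of a factor $e^{CT}$, with centers still in $S$. After $O(\log T)$ halvings the radius is at most $8\eta=\rho/8$. $\square$

**Proof for Lemma 6.** Translate so that $y=0$. We use the Hermitian norm on $\mathbb C^d$.

*Step 1: the map $m$ is nearly linear.* By (2) with $\lambda^2=1/T$, the variable $\xi=|a|/\sqrt T$ satisfies $\mathbb E_0e^{\xi^2/2}\le e$. Hence $\mathbb E_0\,\xi e^\xi\le C$. For $z\in\mathbb C^d$ with $|z|\le T^{-1/2}$, it follows that

$$
|\mathbb E_0e^{z\cdot a}-1|\le C\sqrt T\,|z|,\qquad|\mathbb E_0\,ae^{z\cdot a}|\le C\sqrt T .
$$

So $m(z)=\mathbb E_0\,ae^{z\cdot a}/\mathbb E_0e^{z\cdot a}$ is holomorphic and bounded by $C\sqrt T$ on a ball of radius $c/\sqrt T$.

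Put $\Sigma=Dm(0)$. Cauchy's estimates along complex lines do not involve $d$. They give $\|Dm(z)-\Sigma\|\le CT^{3/2}|z|$ on the ball of half that radius. We fix $c_1$ so small that this ball contains $\{|z|\le\rho\}$ and

$$
\|Dm(z)-\Sigma\|\le1/8\qquad\text{for }|z|\le\rho. \tag{5}
$$

*Step 2: reduction to $8T$ variables.* Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $1/4$, and let $W=V^\perp$. By (2), $\operatorname{tr}\Sigma\le2T$, so $k:=\dim V\le8T$. Subscripts $V$ and $W$ denote projections.

Condition on $v_W$, and assume $|v_W|\le\eta$. Let $p$ and $q$ lie in the complexifications of $V$ and $W$, with $|p|,|q|\le\rho/2$. Since $|m(0)|\le\eta$, (5) gives

$$
|v_W+m_W(p+q)|\le2\eta+\rho/8+\rho/8<\rho/2 .
$$

The map $q\mapsto v_W+m_W(p+q)$ also has Lipschitz constant at most $3/8$. It therefore has a unique fixed point $q(p)$ in this ball. As a uniform limit of iterates, $q(p)$ is holomorphic in $p$, and it is real when $p$ is real.

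For complex $|w|\le4$, put $p=\rho w/8$ and

$$
G(w)=p-m_V(p+q(p)).
$$

By (5) and $\|\Sigma\|\le2T$, we have $|G|\le\rho/2+\eta+T\rho+\rho/8\le1$. The solutions of $x-m(x)=v$ in $B(0,\rho/8)$ map injectively to real solutions of $G(w)=v_V$ with $|w|\le1$.

*Step 3: counting on average.* The map $G$ does not depend on $v_V$. If $k=0$, there is at most one solution. Otherwise let $\gamma$ be the $N(0,\delta^2I_k)$ density. By the area formula, the conditional expected number of solutions is at most

$$
I=\int_{|w|\le1}\gamma(G(w))\,|\det DG(w)|\,dw .
$$

Let $P$ be the Taylor polynomial of $G$ of degree $s\ge1$. Then $|G-P|\le2^{-s}$ for complex $|w|\le2$. For $|w|\le1$, Cauchy's estimates give $\|DG\|\le1/3$ and $\|DG-DP\|\le2^{-s}$. Both derivatives thus have norm at most one, and

$$
|\det DG-\det DP|\le k2^{-s}.
$$

Also $\gamma\le(2\delta)^{-k}$ and $|\nabla\gamma|\le(2\delta)^{-k}/\delta$, and the unit ball has volume at most $2^k$. Therefore

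$$
I\le\int_{\mathbb R^k}\gamma(P(w))\,|\det DP(w)|\,dw+(k+1)\,\delta^{-k-1}2^{-s}.
$$

By Bézout's theorem, a regular value of $P$ has at most $s^k$ preimages. So the last integral is at most $s^k$, by the area formula and Sard's theorem. Some $s\le CT\log(1/\delta)$ makes the second term at most one. Then $I\le s^k+1$, and the lemma follows. $\square$

**Proof for Theorem 7.**

*The bound without $d$.* In this part we apply Lemmas 5 and 6 with $T_1=\log(8/\epsilon)$ in place of $T$.

The Gaussian kernel is positive definite with unit diagonal, so its reproducing kernel norm dominates the supremum norm. Resampling $n=\lceil64/\epsilon^2\rceil$ points from $\mu$ gives an estimator whose expected squared distance from $f$ in that norm is at most $1/n$. This is Maurey's argument; see also [15]. Some resample is therefore uniformly within $\epsilon/8$ of $f$. By stability, it suffices to count features of lifetime at least $3\epsilon/4$ when $f$ has this many data points. Passing to their affine span, we may assume $d\le n$.

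Let $U=\bigcup_iB(a_i,\sqrt{2T_1})$. Its interior contains $\{f>\epsilon/8\}$, and each of its components has diameter at most $D=2n\sqrt{2T_1}$. By Tietze's theorem, there is a continuous map $\Psi:\mathbb R^d\to B(0,D)$ that is a translation on each component of $U$. Put

$$
f_v=f\,e^{\langle v,\Psi\rangle},\qquad\eta'=\min\{\eta,\ \epsilon/(16D)\}.
$$

If $|v|\le\eta'$, then $\|f_v-f\|_\infty\le\epsilon/8$. The features being counted are then matched to distinct features of $f_v$ born at levels at least $\epsilon/2$.

On $\{f_v>\epsilon/4\}$ we have $f>e^{-T_1}$. There $f_v$ is smooth, and its critical points are the solutions of $x-m(x)=v$. They lie in $S$. By Sard's theorem they are nondegenerate for almost every $v$, and then each creates at most one feature. So for almost every $v$ with $|v|\le\eta'$, our count is at most

$$
\#\{x\in S:x-m(x)=v\}.
$$

Take $v\sim N(0,\delta^2I_d)$ with $\delta=\eta'/\sqrt{2d}$. Then $\mathbb P(|v|\le\eta')\ge1/2$ and $\log(1/\delta)\le CT_1$. Taking expectations and using Lemmas 5 and 6, we obtain

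$$
\mathcal N_\infty(\epsilon)\le2\,e^{CT_1\log T_1}\,(CT_1^2)^{8T_1}\le e^{CT\log T}. \tag{6}
$$

*Upper bounds.* If $d>T$, use (6). If $d\le T$, use $\mathcal N_d(\epsilon)\le M_d/\epsilon$ and Theorem 4.

*Lower bounds.* Apply Lemma 1 to $\lfloor1/(2\epsilon)\rfloor$ distant data points. This gives $\log\mathcal N_d^0(\epsilon)\ge T/2$, which suffices when $k$ is bounded.

For large $k$, apply Lemma 3 with $\theta=1$ in dimension $\lfloor k/4\rfloor$. The resulting lifetimes are at least $e^{-k}\ge\epsilon$, so $\log\mathcal N_d^0(\epsilon)\ge c\,k\log k$. Averaging the two bounds gives the first claim.

Finally, apply Lemma 3 in dimension $\lfloor T/(1/2+3\theta)\rfloor$. This gives

$$
\liminf_{\epsilon\to0}\frac{\log\mathcal N_\infty^0(\epsilon)}{T\log T}\ge\frac1{1/2+3\theta},
$$

and we let $\theta\to0$. $\square$

**Proof for Corollary 8.** The supremum of $\sum_jw_j$ is at least $g(0)L(\epsilon)\mathcal N_\infty^0(\epsilon)$. By Theorem 7, this tends to infinity as $\epsilon\to0$, both for powers and for $A<2$.

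For the converse, the features with $\ell_j\ge e^{-3}$ contribute a bounded amount. For an integer $i\ge3$, those with $e^{-i-1}\le\ell_j<e^{-i}$ contribute at most

$$
\|g\|_\infty\exp\big(C(i+1)\log(i+1)-Ai\log i\big),
$$

by (6). This is summable when $A$ is large. $\square$

**Proof for Corollary 9.** By the triangle inequality, each smoothed diagram has $L_2$ norm at most $\Lambda$. Independence gives the variance bound.

Put $s^2=\Lambda^2(N_1^{-1}+N_2^{-1})$. When the intensities agree, the variance bound shows that the statistic has mean at most $s$. Changing one data set in group $i$ changes it by at most $2\Lambda/N_i$. By McDiarmid's inequality, it exceeds $s+t$ with probability at most $e^{-t^2/(2s^2)}$. $\square$
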